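# An Accelerated Interior Projected-Like Method and Lower Complexity Bounds for Mixed Variational Inequalities with a Sum Oracle

Claude

*Autonomous unpublished manuscript*

Monotone mixed variational inequalities are studied in the case where only the sum $F+\partial f$ can be evaluated. An accelerated projected-like method is proposed, which uses a Bregman distance and needs no smoothness constants. Suppose that $\nabla f$ is $L$-Lipschitz, that the values of the set-valued mapping $F$ differ by at most $M$, and that the feasible set has Bregman radius $R$. Then the method reaches gap $\varepsilon$ after $O(1+R\sqrt{L/\varepsilon}+MR^2\sqrt L\,\varepsilon^{-3/2}+M^2R^2\varepsilon^{-2})$ evaluations. On Euclidean balls of sufficiently large dimension, we prove that no randomized method improves on this by more than a constant factor. The term in $\varepsilon^{-3/2}$ is therefore unavoidable, although it disappears when $F$ is a subdifferential or can be evaluated separately. Both bounds extend to every concave modulus of continuity of $F$.

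## 1. Introduction

Let $X\subset\mathbb R^n$ be nonempty, compact, and convex, let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be monotone, and let $f$ be a convex function that is finite on $X$. The mixed variational inequality (MVI) asks for $x^*\in X$ and $u^*\in F(x^*)$ such that

$$\langle u^*,x-x^*\rangle+f(x)-f(x^*)\ge0,\quad\forall x\in X.\tag{1}$$

Such problems arise in elastoplasticity and economic equilibrium [1, 2]. The case $F=0$ is convex minimization, and the case $f=0$ is the generalized variational inequality.

Tang and Wang [3], extending Auslender and Teboulle [4], solve (MVI) by interior projected-like steps along $u+v$, where $u\in F(x)$ and $v\in\partial f(x)$. Their method never uses $u$ and $v$ apart, so it applies when only a total force or a total marginal cost can be measured. We say that it uses a *sum oracle*.

To describe what is known, let $\nabla f$ be $L$-Lipschitz, let the values of $F$ differ by at most $M$, and let $X$ have radius $R$. With $N$ calls to a sum oracle, the mirror-prox method [5, 6] (see also [7]) gives a gap of order

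$$\frac{LR^2}{N}+\frac{MR}{\sqrt N}.\tag{2}$$

If $F$ is a subdifferential, Lan's method [8] also uses only the sum, and it gives the better order

$$\frac{LR^2}{N^2}+\frac{MR}{\sqrt N}.\tag{3}$$

For a general monotone $F$, the scheme of Chen, Lan, and Ouyang [9] leads to (3) as well (see Proposition 12). However, that scheme and the later methods of [10, 11] need the two terms separately. Without a splitting, Azizian et al. [12] obtain acceleration for smooth operators with nearly real spectrum. Their guarantees are local and do not cover set-valued mappings.

This leaves the question whether (2), (3), or neither is the true rate for a sum oracle. We show that the answer is neither. On Euclidean balls of sufficiently large dimension, the optimal order, even for randomized methods, is

$$\frac{LR^2}{N^2}+\Big(\frac{LM^2R^4}{N^2}\Big)^{1/3}+\frac{MR}{\sqrt N}.\tag{4}$$

For example, if $M=R=1$ and $L=\varepsilon^{-3}$, then accuracy $\varepsilon$ costs order $\varepsilon^{-4}$ calls by (2) and $\varepsilon^{-2}$ by (3), while the true cost is of order $\varepsilon^{-3}$.

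The upper bound is proved in Section 3, for any norm and any strongly convex Bregman distance of finite radius. The lower bound, which rests on a monotone mapping built from running minima, is proved in Section 4. Both allow any concave modulus of continuity for $F$ and a Lipschitz nonsmooth part in $f$. They show that nonsmoothness of $f$ only adds to the cost of the smooth part, whereas nonsmoothness of $F$ multiplies it.

## 2. Preliminaries

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$.

*Definition 1.* Let $X^\circ\subset X$ be nonempty and convex. A function $d:X\times X^\circ\to\mathbb R_+$ is an *admissible distance* if the following hold for each $y\in X^\circ$:

- (d₁) $d(\cdot,y)$ is convex, $d(y,y)=0$, and $d(x,y)\ge\frac12\|x-y\|^2$;
- (d₂) for each $g\in\mathbb R^n$ there is a point $p=p(g,y)\in X^\circ$ such that

$$\langle g,x\rangle+d(x,y)\ge\langle g,p\rangle+d(p,y)+d(x,p),\quad\forall x\in X.\tag{5}$$

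Thus $p(g,y)$ is the unique minimizer of $\langle g,\cdot\rangle+d(\cdot,y)$ on $X$, which is the projected-like map of [3, 4]. In particular, $p(0,y)=y$.

*Remark 2.* Inequality (5) is the three-point inequality for Bregman distances [13]. One example is $\frac12\|x-y\|_2^2$ with $X^\circ=X$. Another is the Kullback–Leibler distance on the simplex with the $\ell_1$ norm, where $X^\circ$ is the relative interior. Condition (d₂) is stronger than the one in [3], and we do not treat all the proximal distances allowed there.

We fix an admissible $d$, a point $c^0\in X^\circ$, and $R>0$ such that $d(\xi,c^0)\le R^2/2$ for all $\xi\in X$.

*Definition 3.* A *sum oracle* returns, at a query point $x\in X^\circ$, one element of $F(x)+\partial f(x)$. The accuracy of $z\in X$ is measured by the gap function of [3],

$$\gamma(z)=\sup\{\langle u,z-\xi\rangle+f(z)-f(\xi):\xi\in X,\ u\in F(\xi)\}.\tag{6}$$

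The next lemma is a form of the known estimate for optimistic dual averaging [14].

**Lemma 4.** *Let $c\in X^\circ$, $0<\beta_0\le\dots\le\beta_m$, and $g^t,\hat g^t\in\mathbb R^n$. Put $\sigma^t=\sum_{i=1}^t ig^i$ and*

$$w^t=p\Big(\frac{\sigma^{t-1}+t\hat g^t}{\beta_t},c\Big),\qquad z^t=p\Big(\frac{\sigma^t}{\beta_t},c\Big).\tag{7}$$

*Let $\Psi_t=\min_{x\in X}\{\langle\sigma^t,x\rangle+\beta_td(x,c)\}$. Then*

$$\sum_{t=1}^mt\langle g^t,w^t\rangle\le\Psi_m-\sum_{t=1}^m(\beta_t-\beta_{t-1})d(w^t,c)+\mathcal E,\tag{8}$$

*where*

$$\mathcal E=\sum_{t=1}^m\Big[\frac{t^2}{2\beta_0}\|g^t-\hat g^t\|_*^2-\frac{\beta_0}2\|w^t-z^{t-1}\|^2\Big].$$

*Proof.* Apply (5) to $w^t$ with $x=z^t$, and then to $z^{t-1}$ with $x=w^t$. This gives

$$\begin{aligned}\Psi_t\ge{}&\Psi_{t-1}+t\langle g^t,w^t\rangle+(\beta_t-\beta_{t-1})d(w^t,c)+\beta_{t-1}d(w^t,z^{t-1})\\&+\beta_td(z^t,w^t)+t\langle g^t-\hat g^t,z^t-w^t\rangle.\end{aligned}$$

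By (d₁), the second line is at least $-t^2\|g^t-\hat g^t\|_*^2/(2\beta_0)$. Summing, and using (d₁) and $\Psi_0=0$, we obtain (8). $\square$

## 3. An Accelerated Interior Projected-Like Method

**Assumption A.** (A₁) $F$ is monotone, $f$ is convex and finite on $X$, and $F$ and $\partial f$ have nonempty values on $X^\circ$.

(A₂) There are $L,G\ge0$ such that $\|v-v'\|_*\le L\|x-x'\|+G$ for all $x,x'\in X^\circ$, $v\in\partial f(x)$, and $v'\in\partial f(x')$.

(A₃) There is a continuous, nondecreasing, concave $\omega:\mathbb R_+\to\mathbb R_+$ such that $\|u-u'\|_*\le\omega(\|x-x'\|)$ for all $x,x'\in X^\circ$, $u\in F(x)$, and $u'\in F(x')$.

*Remark 5.* We allow $\omega(0)>0$. Bounded set-valued mappings correspond to $\omega\equiv M$, and Hölder mappings to $\omega(t)=Mt^\nu$. Bounded $F$ and $\partial f$, as in [3], are covered with $L=0$.

For $\varepsilon>0$, define

$$r=\max\{t\in(0,R]:t\omega(t)\le\varepsilon\},\qquad \mathcal N=\frac{R^2}{r^2}+\frac{R^2}{r}\sqrt{\frac L\varepsilon}+\frac{G^2R^2}{\varepsilon^2}.\tag{9}$$

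Put $\lambda=\varepsilon/r^2$. Since $\omega$ is nondecreasing and concave,

$$\omega(t)\le\omega(r)\max\{1,t/r\}\le\lambda(r+t),\quad\forall t\ge0.\tag{10}$$

The method is a sequence of cycles, which use the numbers

$$A_t=\frac{t(t+1)}2,\qquad P_t=t(t+1)(t+2)(t+3),\qquad\tau_t=\frac4{t+3}.$$

**Algorithm 6** (one cycle). *Initialization.* Given $c\in X^\circ$, $\mu>0$, and an integer $m\ge1$, put $x^0=z^0=c$ and

$$\beta_t=\frac\mu4\Big(A_m+A_t+2A_m\frac{P_t}{P_m}\Big).\tag{11}$$

*Iteration Step.* For $t=1,\dots,m$:

1. Obtain $\hat g^t$ from the oracle at $y^t=(1-\tau_t)x^{t-1}+\tau_tz^{t-1}$, and compute $w^t$ by (7).
2. Obtain $g^t$ from the oracle at $x^t=(1-\tau_t)x^{t-1}+\tau_tw^t$, and compute $z^t$ by (7).

*Output.* Return $z^m$ and

$$\bar x=\frac1{A_m}\sum_{t=1}^mtx^t,\qquad\rho=\frac1{A_m}\sum_{t=1}^mt\langle g^t,x^t-z^m\rangle-\mu d(z^m,c).\tag{12}$$

**Algorithm 7.** *Initialization.* Given $\varepsilon$ and $R$, put $c=c^0$ and $b=m=1$.

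*Iteration Step.* Run a cycle with $c$, $m$, and $\mu=\varepsilon b/(R^2m)$.

- If $\rho\le\varepsilon/2$, accept the cycle, give it the weight $m/b$, and replace $c$ by $z^m$.
- Otherwise reject it and keep $c$. Replace $(b,m)$ by $(b,2m)$ if $m<b$, and by $(2b,1)$ if $m=b$.

*Stopping Rule.* Once the weights add up to at least $1$, return the weighted mean $z$ of the points $\bar x$ of the accepted cycles.

*Remark 8.* All query points lie in $X^\circ$, and $L$, $G$, and $\omega$ are not used. The outer loop is of hybrid proximal extragradient type [5, 15], the inner steps are of accelerated extragradient type [16], and the test on $\rho$ builds an accuracy certificate in the sense of [17]. The growth of $\beta_t$ in (11) lets a cycle absorb the variation of $F$ without observing it.

**Lemma 9.** *Under Assumption A, a cycle has the following properties.*

(a) *For every $\xi\in X$,*

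$$\frac1{A_m}\sum_{t=1}^mt\langle g^t,x^t-\xi\rangle\le\rho+\mu\,[d(\xi,c)-d(\xi,z^m)].\tag{13}$$

(b) *We have $\rho\le\varepsilon/2$ whenever*

$$\mu\ge216\max\Big\{\frac\varepsilon{r^2},\frac L{m^2},\frac{G^2}{\varepsilon m}\Big\}.\tag{14}$$

*Proof.* (a) Since $\beta_m=\mu A_m$, this is (5) for $z^m$ with $x=\xi$.

(b) The definition of $x^t$ can be written in two ways:

$$(A_t+t)x^t=A_{t-1}x^{t-1}+2tw^t,\qquad P_tx^t=P_{t-1}x^{t-1}+(P_t-P_{t-1})w^t.\tag{15}$$

*Step 1.* Fix $u^0\in F(c)$ and put $\tilde f=f+\langle u^0,\cdot\rangle$. By (10), $g^t=v^t+e^t$ with $v^t\in\partial\tilde f(x^t)$ and $\|e^t\|_*\le\lambda(r+\|x^t-c\|)$. Let $k^t=2w^t-x^t-x^m$. By (15),

$$tk^t=A_{t-1}(x^t-x^{t-1})+t(x^t-x^m).$$

The subgradient inequality therefore gives

$$\sum_tt\langle v^t,k^t\rangle\ge\sum_t\big[A_t\tilde f(x^t)-A_{t-1}\tilde f(x^{t-1})-t\tilde f(x^m)\big]=0.$$

Since $x^t=2w^t-x^m-k^t$, it follows that

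$$\sum_tt\langle g^t,x^t\rangle\le2\sum_tt\langle g^t,w^t\rangle-\langle\sigma^m,x^m\rangle+\sum_tt\|e^t\|_*\|k^t\|.$$

The left side equals $A_m\rho+\Psi_m$. Using (8) and $\Psi_m\le\langle\sigma^m,x^m\rangle+\beta_md(x^m,c)$, we obtain

$$A_m\rho\le\beta_md(x^m,c)-2\sum_t(\beta_t-\beta_{t-1})d(w^t,c)+\sum_tt\|e^t\|_*\|k^t\|+2\mathcal E.\tag{16}$$

*Step 2.* Define $W\ge0$ by $A_mW^2=\sum_tt\|w^t-c\|^2$. By (11) and (15),

$$2(\beta_t-\beta_{t-1})=\frac{\mu t}2+\beta_m\frac{P_t-P_{t-1}}{P_m},\qquad x^m=\sum_t\frac{P_t-P_{t-1}}{P_m}w^t.$$

Hence, by (d₁), the first two terms on the right of (16) add up to at most $-\mu A_mW^2/4$.

Next apply the convex function $\|\cdot-c\|^2$ to the first identity in (15) and sum over $t$. This gives

$$\|x^m-c\|^2+\frac1{A_m}\sum_tt\|x^t-c\|^2\le2W^2.$$

Thus the quadratic means of $\|k^t\|$ and $\|e^t\|_*$, with weights $t/A_m$, are at most $4W$ and $\lambda(r+\sqrt2W)$, respectively. So the third term of (16) is at most $A_m(4\lambda rW+6\lambda W^2)$.

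*Step 3.* Since $x^t-y^t=\tau_t(w^t-z^{t-1})$ and $t\tau_t\le4$,

$$t\|g^t-\hat g^t\|_*\le4(L+\lambda)\|w^t-z^{t-1}\|+t(G+\lambda r).$$

By (14), $\beta_0=\mu A_m/4\ge6(L+\lambda)$. Also $\sum_tt^2\le4A_m^2/(3m)$. Therefore

$$\frac{2\mathcal E}{A_m}\le\frac{2(G+\lambda r)^2}{A_m\beta_0}\sum_tt^2\le\frac{22(G^2+\lambda^2r^2)}{\mu m}.$$

Finally, $6\lambda\le\mu/8$ and $4\lambda rW-\mu W^2/8\le32\lambda^2r^2/\mu$. As $\lambda r^2=\varepsilon$, inequalities (16) and (14) yield

$$\rho\le\frac{54\lambda\varepsilon}\mu+\frac{22G^2}{\mu m}\le\frac\varepsilon2.\qquad\square$$

**Theorem 10.** *Let $d$ be admissible with $d(\cdot,c^0)\le R^2/2$ on $X$, and let Assumption A hold. Then Algorithm 7 stops after at most $10^4\mathcal N$ calls to the sum oracle, and its output satisfies $\gamma(z)\le\varepsilon$.*

*Proof.* *Step 1.* Let $b^*$ be the least power of two with $b^*\ge306\mathcal N$. Let $m^*$ be the largest power of two not exceeding $b^*r^2/(216R^2)$. Then $1\le m^*\le b^*$, and the corresponding $\mu$ satisfies

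$$\mu\ge\frac{216\varepsilon}{r^2},\qquad\mu m^*=\frac{\varepsilon b^*}{R^2}\ge\frac{216G^2}\varepsilon,\qquad\mu(m^*)^2\ge\frac{\varepsilon(b^*)^2r^2}{432R^4}\ge216L.$$

By Lemma 9(b), the algorithm never moves past $(b^*,m^*)$.

For each value of $b$, the rejected cycles have total length less than $2b$. So do the accepted cycles, because their weights add up to less than $2$. A cycle of length $m$ makes $2m$ calls. Hence the total number of calls is less than $16b^*\le10^4\mathcal N$.

*Step 2.* Let $\xi\in X$ and $u\in F(\xi)$. By (A₁), the left side of (13) is at least $\langle u,\bar x-\xi\rangle+f(\bar x)-f(\xi)$. Multiply (13) by $m/b$ and add over the accepted cycles. Since $\mu m/b=\varepsilon/R^2$, the distances telescope. Dividing by the total weight, which is at least $1$, and using the convexity of $f$, we get

$$\langle u,z-\xi\rangle+f(z)-f(\xi)\le\frac\varepsilon2+\frac\varepsilon{R^2}d(\xi,c^0)\le\varepsilon.\qquad\square$$

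*Remark 11.* Step 1 does not use the monotonicity of $F$, and the algorithm sees only the sum. The bound on the number of calls therefore holds simultaneously for all splittings of the sum that satisfy (A₂) and (A₃) with $f$ convex.

For comparison, we record the cost when the splitting is available. The idea is that of [9], where $F$ is Lipschitz.

**Proposition 12.** *In the setting of Theorem 10, suppose that $F$ and $\partial f$ can be evaluated separately. Then $2m$ evaluations of each suffice for gap $\varepsilon$, provided that*

$$m\ge6\Big(\frac{R^2}{r^2}+R\sqrt{\frac L\varepsilon}+\frac{G^2R^2}{\varepsilon^2}\Big).\tag{17}$$

*Proof.* Run one cycle from $c^0$ with $\tau_t=2/(t+1)$ and $\beta_t\equiv\beta=\varepsilon A_m/R^2$, taking $\hat g^t\in F(z^{t-1})+\partial f(y^t)$ and $g^t\in F(w^t)+\partial f(x^t)$. Now $A_mx^m=\sum_ttw^t$ and $t(w^t-\xi)=A_{t-1}(x^t-x^{t-1})+t(x^t-\xi)$. Hence (A₁) and (8) give

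$$A_m\gamma(x^m)\le\sup_{\xi\in X}\sum_tt\langle g^t,w^t-\xi\rangle\le\frac{\beta R^2}2+\mathcal E.$$

Moreover, $t\|g^t-\hat g^t\|_*\le(2L+m\lambda)\|w^t-z^{t-1}\|+t(G+\lambda r)$. By (17), $\beta\ge\sqrt2(2L+m\lambda)$, and so

$$\frac{\mathcal E}{A_m}\le\frac{4(G+\lambda r)^2R^2}{3m\varepsilon}\le\frac\varepsilon2.\qquad\square$$

The middle term of (9) exceeds that of (17) by the factor $R/r$. We show next that this loss cannot be avoided.

## 4. A Matching Lower Estimate

In this section norms are Euclidean and $X=X^\circ=\{x:\|x\|\le R\}$. A method may be randomized, and its queries and output are arbitrary points of $X$. At each query it receives the answer of the sum oracle and also the value $f(x)$. When two arguments are compared, $\Delta$ denotes the difference between the two values of a quantity.

*Definition 13.* Let $1\le N<D$ be integers, and let $\delta=10^{-3}D^{-2}$. A vector $s\in\mathbb R^D$ is *small from $t$* if $|s_i|\le\delta/2$ for all $i\ge t$. A *chain of length $N$ in $\mathbb R^D$* consists of a monotone $F_0:\mathbb R^D\to\mathbb R^D$, a convex $f_0:\mathbb R^D\to\mathbb R$, a selection $S$ of $F_0+\partial f_0$, a number $\kappa\ge0$, and a point $s^*$ with $\|s^*\|\le\frac32\sqrt D$, such that:

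- (c₁) if $s$ is small from $t\ge1$, then $S_i(s)=\kappa s_i$ for all $i>t$;
- (c₂) if $s$ is small from $N+1$ and $\|s\|\le2\sqrt D$, then $\xi=(s+s^*)/2$ satisfies $\langle S(\xi),\xi-s^*\rangle\ge1/16$.

Let $Q$ be an $n\times D$ matrix with orthonormal columns $q_i$, and put $\alpha=R/(2\sqrt D)$. A chain then defines the problem

$$F(x)=\frac{32\varepsilon}\alpha QF_0\Big(\frac{Q^\top x}\alpha\Big),\qquad f(x)=32\varepsilon\Big[f_0\Big(\frac{Q^\top x}\alpha\Big)+\frac\kappa{2\alpha^2}\|x-QQ^\top x\|^2\Big],\tag{18}$$

with the sum oracle induced by $S$. The next lemma adapts the random rotation argument of [18, 19].

**Lemma 14.** *Let a chain of length $N$ in $\mathbb R^D$ be given, and let $n\ge2\cdot10^8D^7$. For every method making at most $N$ calls, there is a $Q$ such that its output $z$ on (18) satisfies $\gamma(z)\ge2\varepsilon$ with probability at least $1/2$.*

*Proof.* By scaling, assume $\alpha=32\varepsilon=1$. The oracle returns

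$$T(x)=\kappa x+Q(S(s)-\kappa s),\qquad s=Q^\top x.$$

By averaging over the random choices of the method, it suffices to treat a deterministic method and a uniformly random $Q$. We may assume that the queries are $x^1,\dots,x^N$ and that the output is $x^{N+1}$.

Consider the following simulated run. After the query $x^t$, the vectors $s=Q^\top x^t$ and $q_t$ are revealed. The method is given $f(x^t)$ and

$$\kappa x^t+\sum_{i\le t}(S_i(s)-\kappa s_i)q_i,$$

both of which depend only on revealed data.

Let $Y_t=\operatorname{span}\{x^k,q_k:k<t\}$. Given the data revealed before round $t$, the law of $Q$ is invariant under the orthogonal maps fixing $Y_t$ pointwise. This follows by induction: conditioning on $Q^\top x^t$ preserves invariance under the maps that also fix $x^t$, and conditioning on $q_t$ preserves it under those that also fix $q_t$.

Let $e^t$ be the normalized component of $x^t$ orthogonal to $Y_t$, or $0$ if that component vanishes. The nonzero $e^t$ are orthonormal, and invariance gives $\mathbb E\|Q^\top e^t\|^2\le D/(n-2D)$. Put $\eta^2=\sum_{t\le N+1}\|Q^\top e^t\|^2$. By Markov's inequality, $\eta\le\delta/(8\sqrt D)$ with probability at least $1/2$. Assume this event.

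Write $x^t=y+y'$ with $y\in\operatorname{span}\{e^1,\dots,e^t\}$ and $y'\in\operatorname{span}\{q_1,\dots,q_{t-1}\}$. Then $\|Q^\top y\|\le\eta\|y\|$, and

$$2\sqrt D\ge\|x^t\|\ge\|y-QQ^\top y\|\ge\|y\|/2.$$

For $i\ge t$ we get $|\langle q_i,x^t\rangle|=|\langle q_i,y\rangle|\le\delta/2$. So $Q^\top x^t$ is small from $t$, and by (c₁) the simulated run coincides with the true run.

Finally, put $z=x^{N+1}$ and $\zeta=(z+Qs^*)/2\in X$, and let $\xi=Q^\top\zeta$. By the convexity of $f$ and (c₂),

$$\gamma(z)\ge\langle T(\zeta),z-\zeta\rangle=\langle S(\xi),\xi-s^*\rangle+\frac\kappa4\|z-QQ^\top z\|^2\ge\frac1{16}=2\varepsilon.\qquad\square$$

**Lemma 15.** *For $\ell_0\ge0$ and $a\in\mathbb R_+^J$, define*

$$\ell_j=\min\{\ell_{j-1},a_j\},\qquad\pi_j=\ell_{j-1}-\ell_j\qquad(1\le j\le J).\tag{19}$$

*Then $\pi\ge0$ and $\sum_j\pi_j\le\ell_0$. For any two choices of $(\ell_0,a)$,*

$$-\langle\Delta\pi,\Delta a\rangle\ge\tfrac12\|\Delta\pi\|^2+\tfrac12(\Delta\ell_J)^2-\tfrac12(\Delta\ell_0)^2.\tag{20}$$

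*Proof.* The first two claims hold because the $\ell_j$ are nonnegative and nonincreasing. The numbers $\pi_j$ and $a_j-\ell_j$ are nonnegative with product zero, so $\Delta\pi_j\,\Delta(a_j-\ell_j)\le0$. Hence

$$-\Delta\pi_j\Delta a_j\ge-\Delta\pi_j\Delta\ell_j=\tfrac12\big[(\Delta\pi_j)^2+(\Delta\ell_j)^2-(\Delta\ell_{j-1})^2\big].$$

Summation gives (20). $\square$

We now come to the main construction. The coordinates are grouped into blocks, and a force of total mass at most one is generated where the block averages reach new minima. To reveal no new coordinate, the force is applied two blocks earlier. This destroys monotonicity, which we restore by adding the gradient of a Lipschitz convex function $\psi$. That gradient would reveal whole blocks at once, but $\psi$ is subtracted from $f_0$ and so cancels in the sum.

**Lemma 16.** *For all integers $m\ge1$ and $J\ge2$, there is a chain of length $(J-1)m$ in $\mathbb R^{Jm}$ such that $\kappa\le100m$, $\nabla f_0$ is $100m$-Lipschitz, and*

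$$\|\Delta F_0\|\le\frac{20}{\sqrt m}\min\Big\{1,\frac{\|\Delta s\|}{\sqrt m}\Big\}.\tag{21}$$

*Proof.* Put $D=Jm$, $I_j=\{(j-1)m+1,\dots,jm\}$, and $s^*=(1+\delta)\mathbf 1$.

*Step 1 (block differences).* For $h\in\mathbb R^D$, let $\bar h_j$ be the mean of $h$ over $I_j$. Set $h_i=0$ for $i\le0$ and $\bar h_0=\bar h_{-1}=0$. Define $(Kh)_j=\bar h_j-\bar h_{j-2}$ for $1\le j\le J$. Then $\|Kh\|\le2\|h\|/\sqrt m$, and the Cauchy–Schwarz inequality gives

$$\|Kh\|^2\le\frac1m\sum_{i=1}^D(h_i-h_{i-2m})^2\le4m\sum_{i=1}^D(h_i-h_{i-1})^2.\tag{22}$$

Define

$$\Phi(s)=\big(K(s-s^*),\ m^{-1/2}(\delta\mathbf 1-s)_+\big),\qquad E=\|\Phi\|,\qquad\psi=E^2-(E-2)_+^2.$$

The function $E$ is convex. So is $\psi$, which is a nondecreasing convex function of $E$. With $\Lambda h=(Kh,-m^{-1/2}h)$, we have $\nabla(E^2)=2\Lambda^\top\Phi$. Since $t\mapsto(\delta-t)_+$ is nonincreasing and 1-Lipschitz,

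$$\langle\Delta\nabla(E^2),\Delta s\rangle\ge2\|\Delta\Phi\|^2.\tag{23}$$

Also, $\nabla\psi$ is $2\Lambda^\top$ applied to the projection of $\Phi$ onto the ball of radius $2$. Both $\Lambda$ and $\Phi$ are $\sqrt{5/m}$-Lipschitz. Hence $\|\nabla\psi\|\le9/\sqrt m$, and $\nabla\psi$ is $(10/m)$-Lipschitz.

*Step 2 (the force).* Apply (19) with

$$\ell_0=(1-E(s))_+,\qquad a_j=\frac1m\sum_{i\in I_j}(s_i-\delta)_+.$$

Put $\pi_{J+1}=\pi_{J+2}=0$, and let $B_i(s)=-\pi_{j+2}/m$ for $i\in I_j$. Then $\|B\|\le1/\sqrt m$. By (20),

$$\|\Delta\pi\|\le2\|\Delta a\|+|\Delta\ell_0|\le5\|\Delta s\|/\sqrt m,$$

so $B$ is $(5/m)$-Lipschitz.

For $h=\Delta s$ we have $\langle\Delta B,h\rangle=-\sum_{j=1}^J\Delta\pi_j\bar h_{j-2}$. Because $s_i-\delta=(s_i-\delta)_+-(\delta-s_i)_+$,

$$\Delta a_j-\bar h_{j-2}=(Kh)_j+\frac1m\sum_{i\in I_j}\Delta(\delta-s_i)_+.$$

The vector with these entries has norm at most $\sqrt2\|\Delta\Phi\|$. Moreover, $|\Delta\ell_0|\le\|\Delta\Phi\|$. Thus (20) yields

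$$\begin{aligned}\langle\Delta B,\Delta s\rangle&\ge\tfrac12\|\Delta\pi\|^2-\sqrt2\|\Delta\pi\|\|\Delta\Phi\|+\tfrac12(\Delta\ell_J)^2-\tfrac12\|\Delta\Phi\|^2\\&\ge\tfrac12(\Delta\ell_J)^2-\tfrac32\|\Delta\Phi\|^2.\end{aligned}\tag{24}$$

*Step 3 (the mapping).* Let $F_0=B+\nabla\psi$. Steps 1 and 2 give (21).

On the open set $\{E<2\}$ we have $\psi=E^2$, so $F_0$ is monotone there by (23) and (24). On the open set $\{E>1\}$ we have $B=0$, so $F_0$ is monotone there too. Any segment can be cut into finitely many pieces, each contained in one of these two sets. Adding the inequalities for the pieces shows that $F_0$ is monotone on $\mathbb R^D$.

*Step 4 (the function).* Let $\chi(t)=\int_0^t\min\{y,\delta\}\,dy$. With $s_0=1+\delta$, define

$$\varphi(s)=8m\Big\{\sum_{i=1}^D\Big[\frac12(s_i-s_{i-1})^2+\chi(s_i+s_{i-1})\Big]+2\chi(s_D)\Big\}+\frac2m\sum_{i=1}^D\chi(s_i).$$

The function $\chi$ is convex, and $\chi(t)-\frac12(\delta-t)_+^2$ is affine. Together with (22), this shows that $\varphi-E^2$ is convex. Therefore

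$$f_0:=\varphi-\psi=(\varphi-E^2)+(E-2)_+^2$$

is convex. Its gradient has Lipschitz constant at most $80m+12/m\le100m$. The sum is

$$S=F_0+\nabla f_0=\nabla\varphi+B.$$

*Step 5 (property (c₁)).* Let $s$ be small from $t$, and let $i>t$. Every $\chi$ that involves $s_i$ is then evaluated where $\chi'(y)=y$. The contributions of the neighboring coordinates cancel, and $\partial_i\varphi(s)=\kappa s_i$ with $\kappa=32m+2/m$.

Suppose that $B_i(s)\ne0$, where $i\in I_j$. Then $\pi_{j+2}>0$, so $a_{j+1}\ge\ell_{j+1}>0$. This requires $s_k>\delta$ for some $k>i$, which is impossible. Hence (c₁) holds.

*Step 6 (property (c₂)).* At $s^*$ all $\ell_j$ equal $1$, so $B(s^*)=0$. The entries of $\nabla\varphi(s^*)$ lie in $[0,26m\delta]$. For $s$ and $\xi$ as in (c₂), we have $\|\xi-s^*\|\le2\sqrt D$, and so

$$|\langle\nabla\varphi(s^*),\xi-s^*\rangle|\le52mD\delta\le1/16.\tag{25}$$

Since $s$ is small on $I_J$, we have $\ell_J(\xi)\le a_J(\xi)\le1/2$. The convexity of $\varphi-E^2$, with (23) and (24), gives

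$$\langle S(\xi)-S(s^*),\xi-s^*\rangle\ge\tfrac12(1-\ell_J(\xi))^2\ge1/8.$$

Combining this with (25) proves (c₂). $\square$

Three simpler chains cover the remaining ranges of the parameters. Items (a) and (c) are versions of the classical examples in [20] and [21], respectively.

**Lemma 17.** *For all integers $m\ge1$ and $D\ge2$, there are chains*

(a) *of length $m$ in $\mathbb R^{2m}$, with $F_0=0$, $\kappa\le100m$, and a $100m$-Lipschitz gradient $\nabla f_0$;*

(b) *of length $D-1$ in $\mathbb R^D$, with $f_0=0$, $\kappa=0$, and $\|\Delta F_0\|\le2\min\{1,\|\Delta s\|\}$;*

(c) *of length $D-1$ in $\mathbb R^D$, with $F_0=0$, $\kappa=0$, and a 1-Lipschitz function $f_0$.*

*Proof.* (a) In the previous proof take $J=2$, $f_0=\varphi$, and $S=\nabla\varphi$. Step 5 gives (c₁). For $h=\xi-s^*$ we have $\bar h_2\le-1/2$, so (23) and the convexity of $\varphi-E^2$ give $\langle\Delta S,h\rangle\ge2(Kh)_2^2\ge1/2$. Now (25) gives (c₂).

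(b) Apply (19) with $J=D$, $\ell_0=1$, and $a_j=s_j+j\delta+\theta$, where $\theta\ge0$ is the least number that makes all $a_j$ nonnegative. Put $F_0=-\pi$ and $s^*=\mathbf 1$.

We have $\theta\ell_D=0$ and $\sum_j\pi_j=1-\ell_D$, so $\Delta\theta\sum_j\Delta\pi_j\ge0$. Hence (20) gives

$$\langle\Delta F_0,\Delta s\rangle\ge\tfrac12\|\Delta F_0\|^2+\tfrac12(\Delta\ell_D)^2.\tag{26}$$

Thus $F_0$ is monotone and 2-Lipschitz, and $\|F_0\|\le1$.

If $s$ is small from $t$, then $a_j\ge a_t$ for $j>t$, which gives (c₁). In (c₂) we have $F_0(s^*)=0$, $\ell_D(s^*)=1$, and $\ell_D(\xi)\le(\xi_D+D\delta)_+\le0.6$. So (26) gives (c₂).

(c) Take $f_0(s)=\max_j(1-s_j-j\delta)$ and $s^*=\mathbf 1$. Let $S(s)$ be minus the $j$th coordinate vector, where $j$ is the least maximizing index. If $s$ is small from $t$, then $j\le t$, which is (c₁). In (c₂), $\langle S(\xi),\xi-s^*\rangle\ge f_0(\xi)\ge1-\xi_D-D\delta\ge0.4$. $\square$

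**Theorem 18.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $L$, $G$, $\omega$, $R$, and $\varepsilon$ be given, and define $\mathcal N$ by (9). Let $X$ be the Euclidean ball of radius $R$ in dimension $n\ge C_1\mathcal N^7$, and let $1\le N\le c_1\mathcal N$. Consider any randomized method that makes at most $N$ calls to a sum oracle at points of $X$, and that may also receive the values of $f$ there. Then there are a problem satisfying Assumption A and a sum oracle for it on which the output $z\in X$ satisfies $\gamma(z)\ge2\varepsilon$ with probability at least $1/2$.*

*Proof.* Put $c_0=1280^{-2}$, $c_1=c_0/18$, and $C_1=2\cdot10^8$. Write

$$U=\frac{R^2}{r^2},\qquad V=\frac{LR^2}\varepsilon,\qquad Z=\frac{G^2R^2}{\varepsilon^2}.$$

Then $\mathcal N=U+\sqrt{UV}+Z$, $U\ge1$, and $c_0\mathcal N\ge18$.

*Step 1.* We determine when (18) satisfies Assumption A. For the chain of Lemma 16, $\nabla f$ has Lipschitz constant at most $12800\,\varepsilon Jm^2/R^2$. So (A₂) holds if $Jm^2\le c_0V$.

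With $\varrho=R/(2\sqrt J)$, inequality (21) becomes

$$\|\Delta F\|\le\frac{640\varepsilon}\varrho\min\Big\{1,\frac{\|\Delta x\|}\varrho\Big\}.$$

If $J\le c_0U$, then $\varrho\ge640r$ and $r<R$. Hence $\omega(\varrho)\ge\omega(r)=\varepsilon/r\ge640\varepsilon/\varrho$. Since $\omega(t)\ge\omega(\varrho)\min\{1,t/\varrho\}$, assumption (A₃) holds.

In the same way, the chains (a), (b), and (c) of Lemma 17 give problems satisfying Assumption A if $2m^2\le c_0V$, $D\le c_0U$, and $D\le c_0Z$, respectively.

*Step 2.* We choose the chain according to the largest of the three terms of $\mathcal N$.

- If the largest is $U$ or $Z$, take (b) or (c), respectively, with $D=\lfloor c_0\mathcal N/3\rfloor$.
- If the largest is $\sqrt{UV}$ and $c_0U\ge2$, take Lemma 16 with $J=\lfloor c_0U\rfloor$ and $m=\lfloor\sqrt{V/U}\rfloor\ge1$. Its length is at least $c_0\sqrt{UV}/6$.
- If the largest is $\sqrt{UV}$ and $c_0U<2$, take (a) with $m=\lfloor\sqrt{c_0V/2}\rfloor\ge\lfloor c_0\sqrt{UV}/2\rfloor$.

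In each case the conditions of Step 1 hold, the length is at least $c_1\mathcal N$, and the dimension $D$ is at most $\mathcal N$. Lemma 14 completes the proof. $\square$

**Corollary 19.** *On a Euclidean ball of radius $R$ and dimension $n\ge C_1\mathcal N^7$, let $N^*\ge1$ be the least number of sum oracle calls with which some method reaches gap $\varepsilon$, with probability greater than $1/2$, on every problem satisfying Assumption A with given $L$, $G$, and $\omega$. Then $c_1\mathcal N\le N^*\le10^4\mathcal N$. In particular, for $\omega\equiv M$,*

$$N^*=\Theta\Big(1+R\sqrt{\frac L\varepsilon}+\frac{MR^2\sqrt L}{\varepsilon^{3/2}}+\frac{(M+G)^2R^2}{\varepsilon^2}\Big).\tag{27}$$

*Proof.* Combine Theorem 18 with Theorem 10 for $d(x,y)=\frac12\|x-y\|^2$ and $c^0=0$. For $\omega\equiv M$, we have $R/r=\max\{1,MR/\varepsilon\}$. $\square$

*Remark 20.* Solving (27) for $\varepsilon$ with $G=0$ gives (4). The third term of (27) contains $M$ but not $G$, which is the asymmetry between $F$ and $\partial f$ described in the introduction. The proof of Lemma 14 bounds even the smaller gap $\sup_{\zeta\in X}\langle T(\zeta),z-\zeta\rangle$ of the sum itself. Hence the lower bound is not caused by the dependence of $\gamma$ on the unobserved splitting.

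*Remark 21.* The lower bound transfers to the ball $X$ of radius $R$ in any normed space of sufficiently large dimension, by a device used in [21, 22]. By Dvoretzky's theorem for the dual space, there is a linear map $\Pi$ onto a Euclidean space of prescribed dimension such that $\Pi X$ lies between the balls of radii $3R/4$ and $R$. The pair $(\Pi^\top F\Pi,f\circ\Pi)$ satisfies Assumption A with the same constants. The point $\alpha Qs^*$ has a preimage in $X$, so the proof of Lemma 14 applies.

In particular, for $1<q\le2$, Algorithm 7 with the Bregman distance of $\|x\|_q^2/(2(q-1))$ is optimal on $\ell_q$ balls of sufficiently large dimension, up to a factor depending only on $q$. No optimality is claimed in fixed dimension, or for gradients $\nabla f$ with a Hölder exponent strictly between $0$ and $1$.
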